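# The $T$-Step Price of Anarchy: Exact Limits of Hierarchy-Free Bounds for Stackelberg Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much of the price of anarchy survives in the $T$-step monopoly model of Li et al. (2023). This model bounds a bilevel program from below by letting the leader place the followers, who then adjust for $T$ steps. For network design with affine costs, the bound at $T=0$ is within a factor $4/3$ on every network. We determine the best such factor that a larger $T$ can deliver. Over all continuous, self-interested adjustment processes that move at most a fraction $r<1$ of each route's travelers per step, it equals $\sec^2(\pi/14)\approx1.052$, for every $r$. We find the corresponding constant for general classes of cost functions. It is about $1.366$ for quartic costs, and asymptotically half of the price of anarchy as the degree grows. For affine costs, we also identify the parameter that governs how many steps a given accuracy requires, and determine that number up to an additive constant.

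## 1 Introduction

In a Stackelberg congestion game, a planner chooses a design $x$, and travelers respond by settling at a Wardrop equilibrium. The network design problem reads

$$
\min_{x\in\mathbb X}\ l^*(x):=C(x,y^*)+m(x),\qquad \text{s.t. } y^*\in\mathbb Y^*(x),\tag{1}
$$

where $C$ is the total travel time, $m\ge0$ is the investment cost, and $\mathbb Y^*(x)$ is the set of equilibria. The classical relaxation lets the planner choose the routes as well (Dantzig et al., 1979; Marcotte, 1986). Its error is bounded by the price of anarchy, which depends only on the class of cost functions (Roughgarden and Tardos, 2002; Roughgarden, 2003).

Li et al. (2023) refined this relaxation. In their *$T$-step monopoly model*, the planner chooses only the initial routes, and the cost is measured after $T$ steps of an adjustment process. They proved that on a fixed, sufficiently regular instance the error decays exponentially in $T$. They concluded that the gap bounded by Roughgarden and Tardos can also be narrowed. Their constants depend on the instance, however, while the Roughgarden–Tardos bound holds for all networks at once. This raises a question: *how far can the gap be narrowed by a number of steps that does not depend on the network?*

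**Our contribution.** We define the $T$-step price of anarchy and prove three results about it. (1) No continuous, self-interested process with inertia brings it below an explicit constant greater than one, however large $T$ is. (2) This constant is exact. It is approached by a best-response process that holds back the worst-off travelers. Neither strong monotonicity nor convexity of the design problem is needed. (3) For affine costs, ordinary best response comes within $2\%$ of this constant. On networks with bounded detours, it closes the gap at the optimal rate.

**Organization.** Section 2 defines the quantity we study. Section 3 explains why existing processes and results do not settle it, and Section 4 gives a small example. Section 5 states the theorems, Section 6 evaluates the constants, and Section 7 concludes. The longer proofs are in Appendix A.

**Notation.** Inequalities between vectors hold entrywise, as do $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. We write $h^{(T)}$ for the $T$-th iterate of a map $h$, and $\lambda\mathbb Y=\{\lambda y:y\in\mathbb Y\}$.

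## 2 Background

### 2.1 Congestion Games

A *game* consists of a finite directed network, origin-destination (OD) pairs $w$ with demands $q_w>0$, and a cost function $u_e$ on each link $e$. The cost functions come from a class $\mathcal U$ of continuous, nonnegative, nondecreasing functions. Let $\mathbb Y$ be the polytope of route flows that meet the demands, and let $y_w$ be the block of $y$ belonging to $w$.

A route flow $y\ge0$ induces link flows $v=\Lambda y$ and route costs $c(y)=\Lambda^{\mathsf T}u(\Lambda y)$, where $\Lambda$ is the link-route incidence matrix. Its total cost and potential are

$$
C(y)=\sum_e v_eu_e(v_e),\qquad \Phi(y)=\sum_e\int_0^{v_e}u_e .
$$

The function $\Phi$ is convex with gradient $c$. Its minimizers $y^*$ on $\mathbb Y$ are the equilibria, and all of them have the same cost $C^*$. Writing $v^*=\Lambda y^*$ and $u^*=u(v^*)$, we have

$$
\langle u^*,\Lambda y\rangle\ge C^*,\qquad\forall y\in\mathbb Y.\tag{2}
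$$

### 2.2 The $T$-Step Monopoly Model

A *follower model* assigns to each game a continuous map $h:\mathbb Y\to\mathbb Y$ that fixes every equilibrium. The map may depend on the game in any way. In Problem (1), each design determines the link costs, and hence a map $h(x,\cdot)$. The $T$-step monopoly model is

$$
\hat l_T=\min_{x\in\mathbb X,\ y\in\mathbb Y}\ C\big(x,h^{(T)}(x,y)\big)+m(x).\tag{3}
$$

We define the **$T$-step price of anarchy** of $h$ as

$$
\rho_T(h)=\sup\ \frac{C^*}{\min_{y\in\mathbb Y}C(h^{(T)}(y))},
$$

where the supremum is over all games with costs in $\mathcal U$ and $C^*>0$. Thus $\rho_0$ is the usual price of anarchy. Since the sets $h^{(T)}(\mathbb Y)$ are nested, $\rho_T(h)$ is nonincreasing in $T$.

**Proposition 2.1.** *If $x^*$ solves (1) and $(\hat x,\hat y)$ solves (3), then*

$$
\hat l_T\le l^*(x^*)\le l^*(\hat x)\le\rho_T(h)\,\hat l_T .
$$

*Over all design problems, both $l^*(x^*)/\hat l_T$ and $l^*(\hat x)/l^*(x^*)$ have supremum $\rho_T(h)$.*

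*Proof.* The first inequality holds because $h$ fixes equilibria, as in Li et al. (2023, Proposition 5.1). The last follows from the definition of $\rho_T$ at $\hat x$ and from $m\ge0$. For the first supremum, take a single design with $m=0$. For the second, add a design with zero link costs and with $m$ slightly above the monopoly value of the first design. ∎

## 3 Challenges

Li et al. (2023) use two follower models, each with a step size $\eta>0$. The projection method maps $y$ to the point of $\mathbb Y$ nearest to $y-\eta c(y)$. Mirror descent with the Kullback–Leibler (KL) divergence sets $h_k(y)\propto y_ke^{-\eta c_k(y)}$ for the routes $k$ of each OD pair. Neither improves the network-independent guarantee.

**Proposition 3.1.** *(i) KL mirror descent maps $\mathbb Y$ onto $\mathbb Y$ for every $\eta$. Hence $\hat l_T=\hat l_0$ on every instance. (ii) For affine costs, the projection method has $\rho_T=4/3$ for all $T$ whenever $\eta\le2/L$, where $L$ is the Lipschitz constant of $c$.*

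*Proof.* (i) Fix $\bar y\in\mathbb Y$. The map $g:\mathbb Y\to\mathbb Y$ with $g_k(y)\propto\bar y_ke^{\eta c_k(y)}$ has a fixed point $y$ by Brouwer's theorem, and then $h(y)=\bar y$.

(ii) Take two disjoint OD pairs of unit demand. The first has parallel links with costs $v$ and $1$, and the second has parallel links with costs $0$ and $Nv$. Then $C^*=1$ and $\eta=O(1/N)$. Split the first pair evenly and put the second on its free link, for a total cost of $3/4$. The second pair never moves, and the first moves by $O(T/N)$. Let $N\to\infty$. ∎

Part (i) is a constrained analogue of an observation of Bolte et al. (2025, Proposition 5.2), who showed that optimizing the initial point of gradient descent erases the lower-level constraint. It also bears on Table C.1(b) of Li et al. (2023), which reports the monopoly value $26.722$ for $T=0,\dots,4$ and $28.920$ for $T=5$. If the KL divergence was used there, the last value is not the global minimum.

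We therefore have to consider all follower models at once. Three lines of work concern related flows.

***Approximate equilibria.*** Cheng and Jiang (2026) determined how far the cost can fall below $C^*$ when *every* traveler is within a factor $1+\epsilon$ of a shortest route. For polynomial costs of degree $p$, the relative saving is about $\sqrt{p\epsilon}$, so it vanishes uniformly over networks. After $T$ steps, however, a few travelers may remain on arbitrarily bad routes.

***Stackelberg routing.*** Here a leader routes a fixed share of the demand. The classical guarantees compare the outcome with the system optimum (Bonifaci et al., 2010; Swamy, 2012). We need a different comparison, namely the largest possible improvement on the equilibrium.

***Helpful congestion.*** Babaioff et al. (2009) showed that malicious flow can benefit the other travelers, and Hoefer et al. (2009) studied auxiliary flow injected for that purpose. Our lower bound uses this mechanism. In our setting the extra travelers are self-interested and their travel time is counted, which creates the trade-off that determines our constant.

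## 4 Motivation

**Example 4.1.** Consider the Braess network on nodes $1,\dots,4$. The links $1\to2$ and $1\to3$ are free. The bridge $2\to3$ and the link $3\to4$ each cost $v$, and the link $2\to4$ costs $11$. The OD pairs $(3,4)$, $(2,4)$ and $(1,3)$ have demands $9$, $1$ and $q$.

At equilibrium, pair $(1,3)$ uses its direct link and pair $(2,4)$ crosses the bridge, so $C^*=100+1=101$. Now suppose that two units of pair $(1,3)$ are on the bridge. Pair $(2,4)$ is then content with its direct link, and the total cost is $81+11+4=96$.

**A key observation.** Suppose that at most a fraction $r$ of a route's travelers leave it in one step. If $q$ is large, the planner can overload the bridge so that exactly two units remain after $T$ steps. Until then, pair $(2,4)$ has no reason to move. The ratio $101/96=1.05208\ldots$ therefore survives any number of steps. We will see that the exact limit is $1.05209\ldots$

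## 5 Main Results

We make one assumption on the followers and one on the costs.

**Assumption 5.1.** The follower model has *rate* $r\in(0,1)$. That is, the following hold in every game and at every $y\in\mathbb Y$.

- *Inertia:* $h(y)\ge(1-r)y$.
- *Self-interest:* for each OD pair $w$, we have $\langle c_w(y'),h_w(y)-y_w\rangle\le0$ at some point $y'$ of the segment from $y$ to $h(y)$.

Self-interest asks only that the travelers of an OD pair who switch do not lose on average, judged by the old costs, the new costs, or costs in between. The assumption covers every continuous rule under which travelers switch only to cheaper routes, with probability at most $r$. It also covers the damped maps $(1-r)y+rh_0(y)$, where $h_0$ is the projection method or KL mirror descent with any step size. Inertia excludes jumping to an equilibrium in one step, which would restore Problem (1).

**Assumption 5.2.** Every member of $\mathcal U$ is constant or strictly increasing. The class contains all nonnegative constants and some nonconstant function. It is closed under $u\mapsto a\,u(b\,\cdot)$ for $a,b>0$. There is a $D$ such that $u(2v)\le Du(v)$ for all $u\in\mathcal U$ and $v\ge0$.

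Polynomials of degree at most $p\ge1$ with nonnegative coefficients form such a class.

### 5.1 Optimality gaps

Let $\mathcal U_1=\{u\in\mathcal U:u(1)=1\}$. For $\mu\ge0$, define

$$
A(\mu)=\sup_{u\in\mathcal U_1,\ 0\le s\le1}\big(1-u(s)\big)\big(s-\mu(1-s)\big),\qquad
B(\mu)=\sup_{u\in\mathcal U_1,\ s\ge1}\ \mu\big(u(s)-1\big)-s\,u(s).
$$

The function $A$ accounts for links that are relieved, and $B$ for links that are overloaded. The classical price of anarchy is $\rho_0=1/(1-A(0))$ (Roughgarden, 2003; Correa et al., 2004). Appendix A.1 shows that the two functions cross at some $\mu^*>1$, with a uniquely determined value

$$
\beta:=A(\mu^*)=B(\mu^*)\in(0,1).
$$

**Theorem 5.3.** *Under Assumption 5.2, for every $r\in(0,1)$,*

$$
\inf_{h\text{ of rate }r}\ \lim_{T\to\infty}\rho_T(h)=\frac1{1-\beta}.
$$

*More precisely:*

*(i) Every model of rate $r$ has $\rho_T(h)\ge1/(1-\beta)$ for all $T$. This holds already on the Braess network with three OD pairs.*

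*(ii) For every $\epsilon>0$, there are a model $h$ of rate $r$ and an integer $T$ with $\rho_T(h)\le1/(1-\beta)+\epsilon$. In every game, all trajectories of this model approach the set of equilibria.*

*Proof.* See Appendices A.2 and A.3. ∎

**Corollary 5.4.** *For polynomials of degree at most $p$, the number $\mu^*>1+1/p$ solves*

$$
\beta=\max_{0\le s\le1}(1-s^p)\big((1+\mu^*)s-\mu^*\big)=\frac{p^p(\mu^*)^{p+1}}{(p+1)^{p+1}}-\mu^*.\tag{4}
$$

*For affine costs, $1/(1-\beta)=\sec^2(\pi/14)$. As $p\to\infty$, we have $1/(1-\beta)\sim p/(2\ln p)\sim\rho_0/2$.*

The same constant answers a static question.

**Corollary 5.5.** *Suppose that a leader routes a share $\lambda\in(0,1)$ of each OD pair, and all other travelers use shortest routes. The supremum of the relative saving $1-C/C^*$, over games and leader strategies, lies in $[\beta,\ \beta+(1+\mu^*)\lambda]$.*

Both corollaries are proved in Appendix A.4. With affine costs, the most that a vanishing share of controlled vehicles can save is thus $\sin^2(\pi/14)\approx4.95\%$ of the total travel time, their own included.

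### 5.2 Follower models

The model in Theorem 5.3(ii) is *trimmed best response*. It has a parameter $\lambda\in[0,1)$, and one step from $y$ is as follows.

1. Select a flow $F(y)\in\lambda\mathbb Y$ with $F(y)\le y$ that nearly maximizes $\langle c(y),F\rangle$. This is the worst-off share $\lambda$ of each OD pair. Appendix A.3 gives a continuous selection.
2. Keep these travelers in place, together with a fraction $1-r$ of the others. The flow that stays is $\underline y=(1-r)y+rF(y)$.
3. Let $h(y)$ minimize $\Phi$ over $\{y'\in\mathbb Y:y'\ge\underline y\}$, choosing the minimizer nearest to $y$. Thus all revising travelers end up on shortest routes.

We call the case $\lambda=0$ *best response*. It is an implicit discretization of the classical best-response dynamic $\dot y=z-y$, where $z\in\mathbb Y$ uses only routes that are shortest at $y$ (Gilboa and Matsui, 1991).

For affine costs $u_e(v)=a_ev+b_e$, best response admits explicit bounds. Define the relative gap and the *detour index* of a game by

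$$
\operatorname{gap}_T=1-\frac{\min_yC(h^{(T)}(y))}{C^*},\qquad
\chi_0=\frac1{C^*}\max_{y\in\mathbb Y}\sum_ea_ev_e^*(\Lambda y)_e .
$$

The index is the largest total congestion delay that a feasible flow can collect at equilibrium delays, relative to $C^*$. Each $a_ev_e^*$ is at most the longest equilibrium trip time. Hence $\chi_0$ is at most the maximum number of links on a route, times the ratio of the longest to the average equilibrium trip time.

**Theorem 5.6.** *Let the costs be affine, $r\in(0,1)$, $\alpha=(1-r)^T$, and $\chi\ge1$.*

*(i) Under best response, $\operatorname{gap}_T\le1/15+5\alpha$ in every game. Hence*

$$
\sec^2(\pi/14)\le\lim_{T\to\infty}\rho_T(h)\le15/14 .
$$

*(ii) Under best response, $\operatorname{gap}_T\le\sqrt{3\chi\alpha}$ in every game with $\chi_0\le\chi$.*

*(iii) For every model of rate $r$, some game with $\chi_0\le\chi$ has $\operatorname{gap}_T\ge\frac1{21}\min\{1,\sqrt{\chi\alpha}\}$.*

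*The same bounds hold for the continuous-time best-response dynamic at time $T$, with $\alpha=e^{-T}$.*

*Proof.* See Appendix A.5. ∎

**Summary.** No number of steps closes the gap on all networks. For affine games with detour index at most $\chi$, the number of steps needed to guarantee a gap $\epsilon<1/21$ is

$$
\frac{\ln\chi+2\ln(1/\epsilon)}{\ln(1/(1-r))}+O_r(1).
$$

Best response achieves this, and no model of rate $r$ does better.

**Comparison.** Theorem 5.7 of Li et al. (2023) assumes a strongly monotone lower level, a smooth $h$, and a strongly convex $l^*$. Its rate depends on the conditioning of the instance. Our upper bounds need none of these assumptions and involve no condition number. They are specific to congestion games, and each discrete step solves a convex program, so they concern the quality of the bound (3) and not the cost of computing it. Our lower bounds are consistent with convergence on each fixed instance, because the bad instance depends on $T$.

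**Extensions.** Appendix B.1 shows that the lower bound does not need a large OD pair that travels for free. Appendix B.2 shows that the companion $T$-step Cournot game has no network-independent guarantee.

## 6 Numerical Examples

Table 1 evaluates Equation (4). Degree four is that of the travel time function used in the network design experiments of Li et al. (2023). At that degree, the monopoly bound can be more than $26\%$ too low, for any $T$ and any model satisfying Assumption 5.1.

**Table 1.** The price of anarchy and its best $T$-step limit.

| Degree $p$ | 1 | 2 | 3 | 4 | $p\to\infty$ |
|---|---|---|---|---|---|
| $\rho_0$ | 1.333 | 1.626 | 1.896 | 2.151 | $\sim p/\ln p$ |
| $\mu^*$ | 4.049 | 2.660 | 2.180 | 1.931 | $\to1$ |
| $\beta$ | 0.050 | 0.127 | 0.202 | 0.268 | $\to1$ |
| $1/(1-\beta)$ | 1.052 | 1.146 | 1.253 | 1.366 | $\sim p/(2\ln p)$ |

## 7 Conclusion

Letting the followers adjust removes a precisely determined part of the price of anarchy. The remainder comes from travelers who have not yet left a bad route and who meanwhile keep others off it. The Braess network captures this remainder exactly, as Pigou's two links capture the classical constant. We have not determined the exact limit for untrimmed best response, which for affine costs lies between $1.052$ and $1.072$.

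## Appendix A. Proofs in Section 5

For $\kappa\ge1$, write $D_\kappa=D^{\lceil\log_2\kappa\rceil}$, so that $u(\kappa v)\le D_\kappa u(v)$. Throughout, $\alpha=(1-r)^T$.

### A.1 The Constant $\beta$

The function $A$ is a supremum of affine functions of $\mu$ with slopes in $[-1,0]$, so it is continuous and nonincreasing. A strictly increasing $u$ and an $s$ close to $1$ show that $A(\mu)>0$. Since $u(s)\ge1/D$ for $s\ge1/2$, we have $A(0)\le\max\{1/2,1-1/D\}<1$.

The expression defining $B$ is $(\mu-s)u(s)-\mu$. It equals $-1$ at $s=1$ and is below $-1$ for $s>\max\{1,\mu\}$. Hence $B=-1$ on $[0,1]$. On any interval $[0,M]$ with $M\ge1$, it is a supremum of affine functions with slopes in $[0,D_M]$. So $B$ is continuous and nondecreasing, and any nonconstant $u$ shows that it tends to infinity. The two functions therefore cross at some $\mu^*>1$, and monotonicity makes the common value unique.

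### A.2 Proof of Theorem 5.3(i)

Take strictly increasing $u_1,u_2\in\mathcal U_1$ and numbers $0<s_1<1<s_2$. Set

$$
\delta=1-s_1,\qquad\gamma=\frac{1-u_1(s_1)}{u_2(s_2)-1},\qquad\sigma_0=\delta s_2,
$$

and fix $\omega\in[0,\gamma]$. Give the Braess network the following costs.

| Link | $1\to2$ | $1\to3$ | $2\to3$ | $2\to4$ | $3\to4$ |
|---|---|---|---|---|---|
| Cost | $0$ | $\omega$ | $\gamma u_2(v/\delta)$ | $1+\gamma$ | $u_1(v)$ |

The OD pairs $(3,4)$, $(2,4)$ and $(1,3)$ have demands $s_1$, $\delta$ and $q$. Sending pair $(2,4)$ over the bridge and pair $(1,3)$ over its direct link is an equilibrium, so $C^*=1+\gamma\delta+\omega q$.

For $\sigma\in[0,q]$, let $y(\sigma)$ be the flow in which pair $(2,4)$ uses its direct link and exactly $\sigma$ units of pair $(1,3)$ use the bridge. Direct calculation gives

$$
C^*-C(y(\sigma_0))=s_1\big(1-u_1(s_1)\big)-\gamma\delta s_2u_2(s_2)+\omega\sigma_0.\tag{A.1}
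$$

**Lemma A.1.** *If $h$ has rate $r$ and $\alpha q>\sigma_0$, then $y(\sigma_0)\in h^{(T)}(\mathbb Y)$.*

*Proof.* Call a flow *blocked* if more than $\sigma_0$ units of pair $(1,3)$ use the bridge. At a blocked flow, the bridge costs more than $\gamma u_2(s_2)>\omega$. The route $2\to3\to4$ costs more than $\gamma u_2(s_2)+u_1(s_1)=1+\gamma$. So both pairs strictly prefer their direct links.

Let $\varphi(\sigma)$ be the flow of pair $(1,3)$ on the bridge in $h(y(\sigma))$. This is a continuous function. Fix $\sigma'$ with $\sigma_0<\sigma'\le(1-r)q$.

We have $\varphi(\sigma')\le\sigma'$. Otherwise the whole segment from $y(\sigma')$ to its image would be blocked, and pair $(1,3)$ would violate self-interest. Inertia gives $\varphi(\sigma'/(1-r))\ge\sigma'$. Hence $\varphi(\sigma)=\sigma'$ for some $\sigma\in[\sigma',\sigma'/(1-r)]$.

The segment from $y(\sigma)$ to its image is blocked, so self-interest keeps pair $(2,4)$ on its direct link. Thus $h(y(\sigma))=y(\sigma')$.

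Repeating this $T$ times shows that $y(\sigma')\in h^{(T)}(\mathbb Y)$ whenever $\sigma_0<\sigma'\le\alpha q$. The set $h^{(T)}(\mathbb Y)$ is compact, so it also contains $y(\sigma_0)$. ∎

Now fix $\epsilon\in(0,\beta)$. Choose $(u_1,s_1)$ and $(u_2,s_2)$ whose values in the suprema $A(\mu^*)$ and $B(\mu^*)$ are at least $\beta-\epsilon$. These values are positive, so both functions are nonconstant and $0<s_1<1<s_2$. Take $\omega=0$ and $q>\sigma_0/\alpha$. By the definition of $\gamma$, the saving (A.1) equals

$$
\big(1-u_1(s_1)\big)(s_1-\mu^*\delta)+\gamma\delta\big[\mu^*(u_2(s_2)-1)-s_2u_2(s_2)\big]\ \ge\ (\beta-\epsilon)(1+\gamma\delta)=(\beta-\epsilon)C^*.
$$

Lemma A.1 gives $\rho_T(h)\ge1/(1-\beta+\epsilon)$. Let $\epsilon\to0$. ∎

### A.3 Proof of Theorem 5.3(ii)

Let $\mathcal F(y)=\{F\in\lambda\mathbb Y:F\le y\}$. For $F\in\mathcal F(y)$, define the regret of the remaining travelers by

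$$
R(y,F)=\langle c(y),y-F\rangle-(1-\lambda)\min_{z\in\mathbb Y}\langle c(y),z\rangle\ \ge0.
$$

We first show that small regret implies the desired bound. The argument works link by link, as in Correa et al. (2004).

**Lemma A.2.** *For all $y\in\mathbb Y$ and $F\in\mathcal F(y)$,*

$$
C(y)\ge\big(1-\beta-(1+\mu^*)\lambda\big)C^*-\mu^*R(y,F).
$$

*Proof.* Write $\mu=\mu^*$, $v=\Lambda y$ and $f=\Lambda(y-F)$, so that $0\le f\le v$. We claim that on each link, with the index omitted,

$$
vu(v)+\mu\,u(v)(f-v^*)+(1+\mu)\,u^*(v^*-f)\ \ge\ (1-\beta)\,v^*u^*.\tag{A.2}
$$

If $v^*=0$, the left side is at least $(1+\mu)f(u(v)-u^*)\ge0$. If $v^*>0$ and $u^*=0$, then $u\equiv0$. Otherwise we may rescale so that $v^*=u^*=1$. The left side is affine in $f$, so it suffices to check two values.

- At $f=v$, it equals $1-(1-u(v))(v-\mu(1-v))$. This is at least $1-A(\mu)$ if $v\le1$, and at least $1$ if $v\ge1$.
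- At $f=0$, it equals $1-[\mu(u(v)-1)-vu(v)]$. This is at least $1-B(\mu)$ if $v\ge1$, and at least $1$ if $v\le1$.

This proves (A.2). Now sum over the links. The definition of $R$ gives $\langle u(v),f-v^*\rangle\le R(y,F)$, and (2) gives $\langle u^*,v^*-f\rangle\le\lambda C^*$. The lemma follows. ∎

Next we complete the definition of the model. We use two standard facts. First, for a fixed matrix $M$, the polyhedron $\{z:Mz\le b\}$ is Lipschitz in $b$ in the Hausdorff distance, wherever it is nonempty (Hoffman, 1952). Second, by Berge's maximum theorem, the unique optimizer of a jointly continuous function over a continuously varying compact set is continuous.

Fix $\lambda\in(0,1)$ and an integer $T\ge1$. For $\nu\in(0,1)$, let $F_\nu(y)$ maximize $\langle c(y),F\rangle-\nu\|F\|_2^2$ over $\mathcal F(y)$, and put

$$
F(y)=(1-\nu)F_\nu(y)+\nu\lambda y .
$$

This is a continuous selection from $\mathcal F(y)$. In each game with $C^*>0$, compactness lets us choose $\nu$ so small that

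$$
R(y,F(y))\le\min_{F\in\mathcal F(y)}R(y,F)+rC^*/T,\qquad\forall y\in\mathbb Y.\tag{A.3}
$$

If $C^*=0$, choose any $\nu$.

**Lemma A.3.** *Trimmed best response and best response are follower models of rate $r$. Their trajectories approach the set of equilibria.*

*Proof.* Inertia is immediate. Equilibria minimize $\Phi$ on $\mathbb Y$, so they are fixed. The optimality conditions of Step 3 give

$$
h(y)=\underline y+r(1-\lambda)z=y-r\big(y-F(y)-(1-\lambda)z\big),\tag{A.4}
$$

where $z\in\mathbb Y$ uses only routes that are shortest at $h(y)$. Since $y-F(y)\in(1-\lambda)\mathbb Y$, self-interest holds at $y'=h(y)$.

For continuity, let the linear map $H$ list the flows on the strictly increasing links, followed by the total cost on the constant links. Then $\Phi(y')$ is a strictly convex function of the first entries of $Hy'$, plus the last entry. So all minimizers in Step 3 share one value $\ell(y)$ of $Hy'$. This value is continuous in $y$ by the two facts above. The minimizers form the polytope $\{y'\in\mathbb Y:y'\ge\underline y,\ Hy'=\ell(y)\}$. By the same facts, its point nearest to $y$ is continuous.

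Finally, let $r'=r\nu(1-\lambda)$, or $r'=r$ for best response. Then $\underline y\le(1-r')y$, so $(1-r')y+r'y^*$ is feasible in Step 3. By convexity, each step multiplies $\Phi-\Phi(y^*)$ by at most $1-r'$. ∎

Fix a game with $C^*>0$ and a trajectory $y^t=h^{(t)}(y^0)$. Write $F^t=F(y^t)$, $R_t=R(y^t,F^t)$, $C_t=C(y^t)$ and $\Phi_t=\Phi(y^t)$. The next lemma adapts the exponential decay of regret under the best-response dynamic (Hofbauer and Sandholm, 2009).

**Lemma A.4.** *We have $R_{t+1}\le(1-r)R_t+rC^*/T$ and $\Phi_t-\Phi_{t+1}\le rR_t$.*

*Proof.* Take $z$ from (A.4), and set $g=y^t-F^t-(1-\lambda)z=(y^t-y^{t+1})/r$. Monotonicity of $c$ gives

$$
\langle c(y^{t+1}),g\rangle\le\langle c(y^t),g\rangle\le R_t .
$$

We have $F^t\in\mathcal F(y^{t+1})$ and $R(y^{t+1},F^t)=(1-r)\langle c(y^{t+1}),g\rangle$. The first claim now follows from (A.3). For the second, convexity gives $\Phi_t-\Phi_{t+1}\le r\langle c(y^t),g\rangle$. ∎

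Lemma A.4 is not enough, because $R_0/C^*$ can be arbitrarily large. Trimming resolves this difficulty. After a fixed number of steps, the regret is at most half of the potential, up to a multiple of $C^*$.

**Lemma A.5.** *There are $n$ and $K$, depending only on $D$, $r$ and $\lambda$, such that $R_n\le\frac12\Phi_n+KC^*$.*

*Proof.* Choose $n\ge1$ with $(1-r)^n\le\lambda/(8D)$. Let $N^t=y^t-\underline y^{t-1}$ be the flow reassigned at step $t$. Define

$$
U^0=y^0,\qquad U^{t+1}=(1-r)U^t+r\min\{U^t,F^t\}.
$$

By induction, $0\le U^t\le y^t$, and the entries of $U^t_w$ sum to at most $(\lambda+(1-r)^t)q_w$. Moreover,

$$
y^{t+1}-U^{t+1}=(1-r)(y^t-U^t)+r(F^t-U^t)_++N^{t+1}\le y^t-U^t+N^{t+1}.
$$

Hence $y^n-U^n\le\sum_{t=1}^nN^t$.

Let $\theta=\lambda/(\lambda+(1-r)^n)\ge1-1/(8D)$. The flow $\theta U^n$ carries at most a share $\lambda$ of each OD pair, so some $F\in\mathcal F(y^n)$ satisfies $F\ge\theta U^n$. By (A.3),

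$$
R_n\le\langle c(y^n),y^n-\theta U^n\rangle+C^*\le\frac{C_n}{8D}+\sum_{t=1}^n\langle c(y^n),N^t\rangle+C^*.\tag{A.5}
$$

To bound the sum, note that all flows $y,y'\ge0$ and all $\kappa\ge1$ satisfy

$$
\langle c(y),y'\rangle\le C(y)/\kappa+D_\kappa C(y').\tag{A.6}
$$

This follows by separating the links with $v_e\ge\kappa v'_e$ from the others.

The flow $N^t$ satisfies $N^t\le y^t$, uses only routes that are shortest at $y^t$, and carries at most the full demand. Hence, for any $\kappa'\ge1$,

$$
C(N^t)\le\langle c(y^t),N^t\rangle\le\langle c(y^t),y^*\rangle\le C_t/\kappa'+D_{\kappa'}C^*.
$$

Put $M=(1-r)^{-n}$. For $t\le n$, inertia gives $y^t\le My^n$, so $C_t\le MD_MC_n$. Take $\kappa=16Dn$ and $\kappa'=\kappa D_\kappa MD_M$. Applying (A.6) again,

$$
\sum_{t=1}^n\langle c(y^n),N^t\rangle\le n\Big(\frac{C_n}{\kappa}+\frac{D_\kappa MD_MC_n}{\kappa'}+D_\kappa D_{\kappa'}C^*\Big)=\frac{C_n}{8D}+nD_\kappa D_{\kappa'}C^*.
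$$

Finally, $\int_0^vu\ge\frac v2u(v/2)\ge vu(v)/(2D)$, so $C_n\le2D\Phi_n$. Substituting into (A.5) proves the lemma with $K=1+nD_\kappa D_{\kappa'}$. ∎

We now complete the proof. Let $T>n$. We may assume $C_T\le C^*$, since otherwise the bound below is trivial. Then $\Phi_T\le C^*$. For $t\ge n$, Lemma A.4 gives

$$
R_t\le(1-r)^{t-n}R_n+C^*/T .
$$

Summing the second inequality of that lemma yields

$$
\Phi_n\le\Phi_T+r\sum_{t=n}^{T-1}R_t\le R_n+2C^*.
$$

Together with Lemma A.5, this gives $R_n\le(2K+2)C^*$. Lemma A.2 now implies

$$
\frac{C_T}{C^*}\ \ge\ 1-\beta-(1+\mu^*)\lambda-\mu^*\Big((2K+2)(1-r)^{T-n}+\frac1T\Big).
$$

The right side depends on neither the game nor $y^0$, and $n$ and $K$ do not depend on $T$. Choose $\lambda$ small and then $T$ large. ∎

### A.4 Proofs of Corollaries 5.4 and 5.5

For polynomials, every $u\in\mathcal U_1$ satisfies $u(s)\ge s^p$ for $s\le1$ and $u(s)\le s^p$ for $s\ge1$. Both suprema are therefore attained at $u(s)=s^p$. The function $(\mu-s)s^p$ peaks at $s=p\mu/(p+1)$. This point exceeds $1$ at $\mu=\mu^*$, because $B(\mu^*)>-1$. This gives (4).

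For $p=1$, Equation (4) reads

$$
\beta=\frac1{4(1+\mu^*)}=\frac{\mu^*(\mu^*-4)}4 .
$$

Eliminating $\mu^*$ gives $1-24\beta+80\beta^2-64\beta^3=0$. At $\beta=\sin^2\vartheta$, this cubic equals $\cos7\vartheta/\cos\vartheta$. Its roots are thus $\sin^2(j\pi/14)$ for $j=1,3,5$, and only the first is at most $A(0)=1/4$.

For the asymptotics, fix $\mu\ge0$ and write $\delta=1-s$. Then $1-A(\mu)$ is the minimum over $0\le\delta\le1/(1+\mu)$ of

$$
(1+\mu)\delta+(1-\delta)^p\big(1-(1+\mu)\delta\big).
$$

This expression lies between the maximum and the sum of $(1+\mu)\delta$ and $(1-\delta)^p$. At $\delta=(\ln p)/p$, the sum is at most $((1+\mu)\ln p+1)/p$. For $\delta\le(1-\epsilon)(\ln p)/p$, we have $(1-\delta)^p\ge p^{-1+\epsilon/2}$ once $p$ is large. Hence $1-A(\mu)\sim(1+\mu)(\ln p)/p$.

For each fixed $\mu>1$, we have $B(\mu)\to\infty$ as $p\to\infty$, so $\mu^*\to1$. Monotonicity of $A$ then gives $1-\beta\sim2(\ln p)/p$. This proves Corollary 5.4.

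The upper bound of Corollary 5.5 is Lemma A.2 with $R=0$. For the lower bound, use the flow $y(\sigma_0)$ of Appendix A.2 with $\omega=0$ and $q\ge\sigma_0/\lambda$. Only the $\sigma_0$ units on the bridge are off their shortest routes, and the leader can control them. ∎

### A.5 Proof of Theorem 5.6

Write $\langle z,z'\rangle_a=\sum_ea_ez_ez'_e$, with seminorm $\|\cdot\|_a$. Note that $\|v^*\|_a^2\le C^*$. Fix a best-response trajectory with link flows $v^t$. Let $v=v^T$, $d=v-v^*$ and $f=\alpha v^0$, and let $C_T$ be its final cost.

The next lemma is a version of the standard energy estimate for convex gradient flows.

**Lemma A.6.** *There is a bounded function $g$ on $[0,1-\alpha]$, with $g\ge-v^*$ and $\langle u^*,g\rangle\ge0$, such that*

$$
d=f-\alpha v^*+\int_0^{1-\alpha}g\,d\theta,\qquad
\|d\|_a^2+\int_0^{1-\alpha}2\theta\|g\|_a^2\,d\theta\le\|f-\alpha v^*\|_a^2.\tag{A.7}
$$

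*In particular, $v\ge f$.*

*Proof.* By (A.4), $y^t=(1-r)y^{t-1}+rz^t$, where $z^t$ uses only routes that are shortest at $y^t$. Put $g^t=\Lambda z^t-v^*$. Then $g^t\ge-v^*$, and $\langle u^*,g^t\rangle\ge0$ by (2). Define

$$
\tau_t=(1-r)^{T-t},\qquad\Delta_t=\tau_t-\tau_{t-1},\qquad P^t=\tau_t(v^t-v^*).
$$

Then $P^0=f-\alpha v^*$, $P^T=d$, and $P^t=P^{t-1}+\Delta_tg^t$.

Let $S_t=\tau_t\max_{z\in\mathbb Y}\langle u(v^t),v^*-\Lambda z\rangle\ge0$. For $t\ge1$ the maximum is attained at $z^t$, so

$$
S_t=-\langle P^t,g^t\rangle_a-\tau_t\langle u^*,g^t\rangle .
$$

Using $z^t$ as a candidate at time $t-1$ gives $S_{t-1}\ge S_t+\Delta_t\|g^t\|_a^2$. Hence $S_t\ge\sum_{t<j\le T}\Delta_j\|g^j\|_a^2$. Also,

$$
\|P^{t-1}\|_a^2-\|P^t\|_a^2\ge2\Delta_tS_t+\Delta_t^2\|g^t\|_a^2 .
$$

Summing over $t$,

$$
\|P^0\|_a^2-\|P^T\|_a^2\ge\sum_{j=1}^T\big[(\tau_j-\alpha)^2-(\tau_{j-1}-\alpha)^2\big]\|g^j\|_a^2 .
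$$

This is (A.7) with $g=g^j$ on $(\tau_{j-1}-\alpha,\tau_j-\alpha]$.

For an absolutely continuous solution of the continuous-time dynamic, use the variable $\tau=e^{t-T}\in[\alpha,1]$ and define $P$, $g$ and $S$ in the same way. Then $P'=g$ almost everywhere. The Lipschitz function $S$ touches from above the function obtained by fixing its current maximizer. So $S'=-\|g\|_a^2-\langle u^*,g\rangle\le-\|g\|_a^2$ almost everywhere. Also $(\|P\|_a^2)'\le-2S$ and $S(1)\ge0$. Integrating twice gives (A.7) with $\theta=\tau-\alpha$. ∎

**Part (i).** The first relation in (A.7) gives $\langle u^*,v\rangle\ge(1-\alpha)C^*+\langle v^*,f\rangle_a$. Also, $C_T=\langle u^*,v\rangle+\langle d,v\rangle_a$. Adding twice the second relation, we obtain $C_T\ge(1-\alpha)C^*+\sum_ea_eQ_e$, where on each link

$$
Q=v^*f+d(v^*+d)+2\Big[d^2+\int_0^{1-\alpha}2\theta g^2\,d\theta-(f-\alpha v^*)^2\Big].
$$

It suffices to show that $Q\ge-(1/15+4\alpha)(v^*)^2$. If $v^*=0$, then $d\ge f\ge0$, so $Q\ge0$. Otherwise, rescale to $v^*=1$ and extend $g$ by $-1$ on $(1-\alpha,1]$. Put

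$$
s=-\int_0^1g\,d\theta=f-d\le1,\qquad J=\int_0^12\theta g^2\,d\theta .
$$

Expanding gives $Q=G-4\alpha+4\alpha f\ge G-4\alpha$, where

$$
G=f^2+2f(1-3s)+3s^2-s+2J .
$$

We show that $G\ge-1/15$. Fix $\xi\in(0,1]$. For $g\ge-1$, the quantity $2\theta g^2+4\xi g$ is at least $2\theta-4\xi$ if $\theta\le\xi$, and at least $-2\xi^2/\theta$ otherwise. Integrating gives

$$
J\ge4\xi s-\xi^2\big(3+2\ln(1/\xi)\big).
$$

If $s\le1/3$, use $f\ge0$ and $\xi=1/40$ to get

$$
G\ge3s^2-\frac45s-\frac{3+2\ln40}{800}\ge-\frac4{75}-0.013>-\frac1{15}.
$$

If $s\ge1/3$, minimizing over $f$ gives $G\ge2J-(3s-1)(2s-1)$. There are three ranges.

- On $[1/3,0.55]$, use $J\ge0$ to get $G\ge-0.065$.
- On $[0.55,0.95]$, use $\xi=1/2$ to get $G\ge\frac78-\ln2-6(s-\frac34)^2>-0.06$.
- On $[0.95,1]$, use $\xi=1$ to get $G\ge-(1-s)(7-6s)\ge-0.065$.

Therefore $C_T\ge(14/15-5\alpha)C^*$. The lower bound on the limit is Theorem 5.3(i).

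**Part (ii).** By Lemma A.6, $d\ge f-v^*$ and $\|d\|_a^2\le\|f-\alpha v^*\|_a^2$. Hence

$$
\|d_-\|_a^2\le\|f-\alpha v^*\|_a^2-\|(f-v^*)_+\|_a^2\le2\langle v^*,f\rangle_a+\alpha^2\|v^*\|_a^2\le3\chi\alpha\,C^*.
$$

The middle step uses $f_e^2-(f_e-v_e^*)_+^2\le2v_e^*f_e$. By (2) and the Cauchy–Schwarz inequality,

$$
C^*-C_T\le-\langle d,v\rangle_a\le\langle d_-,v^*\rangle_a\le\sqrt{3\chi\alpha}\;C^*.
$$

**Part (iii).** Let $\delta=\frac1{10}\min\{1,\sqrt{\chi\alpha}\}$. In Appendix A.2, take

$$
u_1(v)=u_2(v)=v,\qquad s_1=1-\delta,\qquad s_2=2,\qquad\omega=\delta/\chi,\qquad q=3\delta/\alpha .
$$

Then $\gamma=\delta$, $\sigma_0=2\delta$, and $C^*=1+\delta^2+3\delta^2/(\chi\alpha)\le1.04$. The detour index is $(1+\delta^2+\delta q)/C^*\le\chi$. The saving (A.1) is at least $\delta(1-5\delta)\ge\delta/2$. Lemma A.1 gives $\operatorname{gap}_T\ge\delta/2.08$, which proves the claim.

In continuous time, $t\mapsto y(\sigma_0e^{T-t})$ solves the best-response dynamic on $[0,T]$. This replaces Lemma A.1 in both lower bounds. ∎

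## Appendix B. More Discussion on the Results in Section 5

### B.1 Networks with Comparable Trips

In Appendix A.2, pair $(1,3)$ is large and travels for free. A long route can replace both features.

Take $n\ge1/\gamma$ copies of the triangle on nodes $2,3,4$. In each copy, divide the demands by $n$ and replace each cost $u(v)$ by $u(nv)$. Add free links from node $1$ to node $2$ of the first copy, and from node $3$ of each copy to node $2$ of the next. Add a link of cost $1$ from node $1$ to node $3$ of the last copy, and give this OD pair the demand $q=2\sigma_0/(\alpha n)$.

This pair either takes its direct link or crosses all $n$ bridges. The proof of Lemma A.1 applies with the threshold $\sigma_0/n$. The saving is at least the value of (A.1) at $\omega=0$, and $C^*=1+\gamma\delta+q$. As $n\to\infty$, we recover the same lower bound. Now every equilibrium trip costs between $1$ and $1+\gamma$, and the blocking pair is a vanishing share of the demand.

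### B.2 The $T$-Step Cournot Game

In the $T$-step Cournot game of Li et al. (2023), an equilibrium is a pair $(\bar x,\bar y)$ such that $\bar y\in\mathbb Y^*(\bar x)$ and $\bar x$ minimizes $C(x,h^{(T)}(x,\bar y))+m(x)$. Its value is at least $l^*(x^*)$. Theorem 5.3(i) therefore also bounds from below the gap between the Cournot and monopoly values, which they use as a stopping criterion.

The Cournot value itself can be arbitrarily poor. Take $\mathbb X=[0,1]$, $m=0$, unit demand, and two parallel links with flow-independent costs $1+Nx$ and $\epsilon+N(1-x)$, where $0<\epsilon<1$ and $N\ge2/\alpha$. Let $\bar x=0$ and put all travelers on the first link, at cost $1$.

For $x\le1/2$, both links cost at least $1$. For $x\ge1/2$, inertia leaves at least $\alpha$ on the first link, which contributes at least $\alpha N/2\ge1$. So this is a $T$-step Cournot equilibrium for every model of rate $r$, whereas $l^*(1)=\epsilon$.

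## References

Babaioff, M., Kleinberg, R. and Papadimitriou, C. H. (2009). Congestion games with malicious players. *Games and Economic Behavior* 67.

Bolte, J., Lê, T., Pauwels, E. and Vaiter, S. (2025). Bilevel gradient methods and the Morse parametric qualification condition. arXiv:2502.09074.

Bonifaci, V., Harks, T. and Schäfer, G. (2010). Stackelberg routing in arbitrary networks. *Mathematics of Operations Research* 35.

Cheng, Y. and Jiang, T. (2026). How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234.

Correa, J. R., Schulz, A. S. and Stier-Moses, N. E. (2004). Selfish routing in capacitated networks. *Mathematics of Operations Research* 29.

Dantzig, G. B., Harvey, R. P., Lansdowne, Z. F., Robinson, D. W. and Maier, S. F. (1979). Formulating and solving the network design problem by decomposition. *Transportation Research Part B* 13.

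Gilboa, I. and Matsui, A. (1991). Social stability and equilibrium. *Econometrica* 59.

Hoefer, M., Olbrich, L. and Skopalik, A. (2009). Doing good with spam is hard. *Symposium on Algorithmic Game Theory*.

Hofbauer, J. and Sandholm, W. H. (2009). Stable games and their dynamics. *Journal of Economic Theory* 144.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.

Li, J., Yu, J., Liu, B., Wang, Z. and Nie, Y. (2023). Achieving hierarchy-free approximation for bilevel programs with equilibrium constraints. arXiv:2302.09734.

Marcotte, P. (1986). Network design problem with congestion effects: a case of bilevel programming. *Mathematical Programming* 34.

Roughgarden, T. (2003). The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences* 67.

Roughgarden, T. and Tardos, É. (2002). How bad is selfish routing? *Journal of the ACM* 49.

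Swamy, C. (2012). The effectiveness of Stackelberg strategies and tolls for network congestion games. *ACM Transactions on Algorithms* 8.
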